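# Smoothed Quasi-Polynomial Time for Nonconvex Programs with Nonlinear Inequality Constraints, without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for a smooth reformulation of the Karush-Kuhn-Tucker (KKT) system is fast near a solution with independent active gradients, strict complementarity and second order sufficiency. We prove that, after a small random perturbation, such a solution can be reached without assuming any of these conditions. The problem has $n$ variables and $m$ inequality constraints, and all functions may be nonconvex. We require bounded derivatives, Lipschitz Hessians, a known strictly feasible point and a bounded feasible region around it, all quantified by one constant $K$. Gaussian noise of standard deviation $\sigma$ is added to the linear term of the objective and to the constant terms of the constraints. With probability $1-\eta$, a randomized algorithm then finds a point from which Newton's method converges quadratically to a strict local minimizer. It uses $(nmK/\sigma\eta)^{O(\log^2 2m)}$ evaluations and real arithmetic operations.

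**Keywords:** nonconvex programming, KKT conditions, constraint qualification, strict complementarity, Newton method, smoothed analysis.

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)+a^Tx\quad\text{subject to}\quad g_i(x)+b_i\ge 0,\quad i=1,\dots,m, \tag{1}$$

where $x\in\mathbb R^n$ and $\theta=(a,b)$ is a perturbation. Its Lagrange function is $L(x,\lambda)=f(x)+a^Tx-\lambda^T(g(x)+b)$. We write $J(x)$ for the Jacobian of $g$ and $H(x,\lambda)=\nabla^2_{xx}L(x,\lambda)$. The KKT system is

$$\nabla_xL(x,\lambda)=0,\qquad s=g(x)+b\ge0,\qquad \lambda\ge0,\qquad \lambda^Ts=0. \tag{2}$$

Moraru [1] rewrites (2) as a smooth system and studies Newton's method near a solution with the following three properties. We attach a *margin* $c>0$ to each of them.

**A1** (linear independence). The active constraint gradients are independent, with least singular value at least $c$.

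**A2** (strict complementarity). $\lambda_i+s_i\ge c$ for all $i$.

**A3** (second order sufficiency). $p^TH(x,\lambda)p\ge c\|p\|^2$ for all $p$ orthogonal to the active gradients.

That paper leaves open how to dispense with A2, and it only lists possible ways to obtain a starting point. We ask how much work is needed to enter the region of fast convergence when none of A1–A3 is assumed. Earlier results fall into four groups.

- In the worst case the task is intractable. It is NP-hard to approximate a local minimizer of a quadratic function over a polytope [2]. Computing a KKT point of a quadratic function over a box is CLS-complete [3].
- Approximate KKT or Fritz John points can be found in time polynomial in the inverse accuracy [4, 5]. Bounds logarithmic in the accuracy, such as [6], take the nondegeneracy constants as a hypothesis.
- For sufficiently smooth data, A1–A3 hold at all local minimizers for almost every $\theta$, by a theorem of Spingarn and Rockafellar [7]. This is the closest earlier statement, but it provides neither margins nor an algorithm. General quantitative versions of Sard's theorem [8] lose factors exponential in the dimension.
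- Smoothed analysis [9] gives bounds for linear programs [10], binary programs [11], local maximum cuts [12], and convex or gradient dominated functions [13].

We know of no published subexponential bound for our question. Our hypotheses involve a constant $K\ge1$ and a given point $\bar x$.

**Assumption B1.** On the ball $\|x-\bar x\|\le K+1$ the functions $f,g_i$ are twice continuously differentiable. Their gradients, their Hessians and the values $|g_i|$ are bounded by $K$, and the Hessians are $K$-Lipschitz.

**Assumption B2.** $g_i(\bar x)\ge 1/K$ for all $i$.

**Assumption B3.** If $K\le\|x-\bar x\|\le K+1$, then $g_i(x)\le-1/K$ for some $i$.

**Assumption B4.** The entries of $a$ and $b$ are independent $N(0,\sigma^2)$ variables. Moreover $\sigma\sqrt{2\ln(4m/\eta)}\le 1/(2K)$, where $\eta\in(0,1)$ is the permitted probability of failure.

The bound on $\sigma$ keeps the noise from destroying B2 and B3. The assumptions allow the constraint gradients to vanish or be dependent on the boundary of the feasible set.

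Under B1–B4, Theorem 2 gives a starting point for the method of [1] in quasi-polynomial time. The limit is a strict local minimizer satisfying A1–A3 with inverse quasi-polynomial margins. For fixed $m$ all bounds are polynomial.

The algorithm follows barrier stationary points on $O(\log 2m)$ scales. On each scale it blurs the data and returns to the true data along a random walk. A volume argument then halves, every few scales, the number of degenerate directions of the KKT matrix.

Several tools are borrowed. The perturbation is that of [7], the local metric is the barrier metric of [14], and our determinant estimate rests on Minty's nonexpansiveness argument [15]. Chains of correlated instances are used for lower bounds in [16]. The passage through logarithmically many scales recalls [12].

Section 2 treats the smooth system, Section 3 describes the algorithm, and Section 4 proves the main theorem. Section 5 gives examples and Section 6 concludes.

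Norms are Euclidean unless marked otherwise. Inequalities, quotients, minima and functions of vectors are taken componentwise, and $\circ$ is the componentwise product. We put $t_-=\max(0,-t)$ and denote the vector of ones by $\mathbf 1$. The operation count includes real arithmetic, elementary functions, uniform random draws, and evaluations of the perturbed functions and their first two derivatives.

## 2 The smooth Karush-Kuhn-Tucker system near a barrier point

Let $u(y)=\max(0,y)^3$ and $v(y)=\max(0,-y)^3$. The reformulation of (2) in [1] is

$$F(x,\lambda,y)=\big(\nabla_xL(x,\lambda),\ u(y)-g(x)-b,\ v(y)-\lambda\big)=0. \tag{3}$$

For $\lambda,s\ge0$ define the symmetric matrix

$$\mathcal K(x,\lambda,s)=\begin{pmatrix}H(x,\lambda)&J(x)^T\operatorname{diag}(\lambda)^{1/2}\\ \operatorname{diag}(\lambda)^{1/2}J(x)&-\operatorname{diag}(s)\end{pmatrix}.$$

To a triple $(x,\lambda,s)$ we associate the *rounded point* $(x,v(y),y)$. Here $y_i=s_i^{1/3}$ if $s_i>\lambda_i$, and $y_i=-\lambda_i^{1/3}$ otherwise.

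**Theorem 1.** *There is an absolute constant $C$ with the following property. Let B1 hold. Suppose that $\|x-\bar x\|\le K+\frac12$, $\lambda>0$, $s=g(x)+b>0$ and $\nabla_xL(x,\lambda)=0$. Put $\Gamma=n+m+K+\|\lambda\|+\|s\|$. Suppose that $\mathcal K=\mathcal K(x,\lambda,s)$ has exactly $n$ positive eigenvalues and that, for some $\kappa\ge\Gamma^C$,*

$$\|\mathcal K^{-1}\|\le\kappa,\qquad \lambda_is_i\le\kappa^{-20}\quad\text{for all }i.$$

*Let $z^{(0)}$ be the rounded point of a triple within $\kappa^{-10}$ of $(x,\lambda,s)$ whose last two components are nonnegative. Then Newton's method for (3) converges to a solution $z^*=(x^*,\lambda^*,y^*)$, with $\|z^{(k)}-z^*\|\le2^{-2^k}$. The point $x^*$ is a strict local minimizer satisfying A1–A3 with margin $\kappa^{-3}$, and $y^*$ has the signs of $y^{(0)}$.*

**Proof.** In this proof $\lesssim$ hides factors $\Gamma^{O(1)}$. The matrix $\mathcal K$ is Hölder continuous with exponent $1/2$ and constant $\lesssim1$. Hence at all triples within $\kappa^{-3}$ of $(x,\lambda,s)$ it has the same inertia, and its inverse has norm at most $2\kappa$.

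Write $y=y^{(0)}$. Since $\min(\lambda_i,s_i)\le\kappa^{-10}$, the triple $(x^{(0)},v(y),u(y))$ is within $\lesssim\kappa^{-10}$ of $(x,\lambda,s)$. Thus $\|F(z^{(0)})\|\lesssim\kappa^{-10}$. At this triple, column $n+i$ of $\mathcal K$ has norm between $1/(2\kappa)$ and $K\sqrt{v(y_i)}+u(y_i)$. Therefore $|y_i|\ge1/\kappa$.

Suppose that $F'(z^{(0)})(p,\varrho,r)=e=(e_1,e_2,e_3)$, so that $\varrho=v'(y)\circ r-e_3$. Put $w_i=3|y_i|^{1/2}r_i$ if $y_i<0$, and $w_i=0$ otherwise. Then

$$\mathcal K\,(p,w)=\big(e_1-J^Te_3,\ -v(y)^{1/2}\circ e_2\big),$$

and $r_i=(e_{2,i}+\nabla g_i^Tp)/(3y_i^2)$ for $y_i>0$. It follows that $\|(p,\varrho,r)\|\lesssim\kappa^3\|e\|$. So $\|F'(z^{(0)})^{-1}\|\le\kappa^4$, and the first Newton step has length $\epsilon\lesssim\kappa^{-6}$.

Near $z^{(0)}$ the Jacobian has a Lipschitz constant $\ell\lesssim1$, so $h=\kappa^4\ell\epsilon\le1/4$. Kantorovich's theorem [17] applies whenever $h\le1/2$. It gives a zero $z^*$ with $\|z^{(k)}-z^*\|\le2^{1-k}(2h)^{2^k-1}\epsilon$. This proves the rate and the statement on signs.

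The bounds on $\mathcal K$ also hold at $(x^*,v(y^*),u(y^*))$. The column estimate gives A2. Applying $\mathcal K$ to vectors $(0,w)$ supported on the active set gives A1.

Let $Z$ be an orthonormal basis of the tangent space. By the inertia formula for KKT matrices [18, Theorem 16.3], the positive index of $\mathcal K$ is that of $Z^THZ$ plus the number of active constraints. Hence $Z^THZ\succ0$. The leading block of $\mathcal K^{-1}$ is $Z(Z^THZ)^{-1}Z^T$, so $Z^THZ\succeq I/(2\kappa)$. This is A3, and the second order sufficiency theorem shows that $x^*$ is a strict local minimizer. ■

## 3 Global algorithm

Put $N=n+2m$ and

$$q=\Big\lceil \frac{C_1nmK}{\sigma\eta}\Big\rceil,\qquad l_*=60(\lfloor\log_2m\rfloor+1),\qquad d=41l_*,\qquad T=q^{C_0d}.$$

From now on $A\lesssim B$ means $A\le q^{O(d)}B$, and $O^*(B)$ denotes a quantity of norm $\lesssim B$. The hidden constants are absolute and do not depend on $C_0$ or $C_1$. We choose $C_0$ so large that every such factor below is at most $T^{1/10}$. We then choose $C_1$ so large that $q\ge100\max(N,K/\sigma,d^2/\eta,d\ln T)$.

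The parameters of level $l=0,\dots,d$ are

$$\mu_l=q^{20l}T^{-l},\quad \beta_l=q^{-20l}T^{-l},\quad \delta_l=q^{-20l}T^{-l/2},\quad \omega_l=q^{-10}\delta_l,$$

$$R_l=q^{10}\mu_l,\qquad r_l=R_l/\delta_l,\qquad \Lambda_l=\mu_l/\beta_l=q^{40l},$$

except that $r_0=K$. Up to hidden factors, each of $\mu_l,\beta_l,R_l,r_l^2,\omega_l^2$ equals $T^{-l}$. We also put $\tau=T^{-10d}$ and $\ell=T^{4d}$.

Let $\phi(t)=-\ln t$ for $t\ge1$, and $\phi(t)=e^{t-1}-2t+1$ for $t\le1$. This function is convex and decreasing, and it has a Lipschitz second derivative. Level $l$ minimizes

$$\Phi(x;\theta)=f(x)+a^Tx+\mu_l\sum_i\phi\big((g_i(x)+b_i)/\beta_l\big). \tag{4}$$

The gradient and the Hessian of $\Phi$ are $\ell$-Lipschitz. Where all slacks are at least $\beta_l$, it is the logarithmic barrier function up to a constant. Since $2t_--\ln\max(1,t)\le\phi(t)\le2t_-+2$, it is also close to an exact penalty function:

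$$|\mu_l\phi(s/\beta_l)-2\Lambda_ls_-|\le q\mu_l\qquad(s\le2K). \tag{5}$$

The algorithm is recursive. A call at level $l$ inherits *centres* $c_0,\dots,c_{l-1}$ from the calls above it, together with their slacks $s^j$ and multipliers $\lambda^j$. We set $c_0=\bar x$ and $s^0=\lambda^0=\mathbf 1$. Define

$$\alpha^l=q^{-20l}T^{-2}\min_{j<l}\lambda^j,\qquad \gamma^l=q^{-10}\beta_l\mathbf 1+q^{-20l}T^{-2}\min_{j<l}s^j.$$

For $l<d$ and $\xi=(\xi',\xi'',\xi''')\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ put

$$A_l\xi=\big(\omega_l\xi'+J(c_{l-1})^T(\alpha^l\circ\xi''),\ -\gamma^l\circ\xi'''\big), \tag{6}$$

and let $A_d=0$. A call returns a *result*, an *exit point*, or *failure*. The computation starts with $\mathrm{Level}(1,\bar x,\theta)$.

**Algorithm 1.** *The procedure* $\mathrm{Level}(l,c,\theta)$*, where* $c=c_{l-1}$.

**Step 1.** Let $\nu=1$ if $l<d$, and $\nu=T^{6d}$ if $l=d$. Draw independently an index $t$ uniform in $\{1,\dots,\nu^2T\}$, a simple random walk $W_j$ on $\mathbb Z^n$ with $W_0=0$, and vectors $\xi_j$ uniform in $[1,2]^N$. If $\max_{j\le t}\|W_j\|>q\nu\sqrt T$, return failure. Otherwise put

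$$\theta_j=(a_j,b_j)=\theta-A_l\xi_t+\Big(\frac{\delta_l}{\nu}(W_j-W_t),\ \frac{\beta_l}{\nu^2}(j-t)\mathbf 1\Big),\qquad \Phi_j=\Phi(\cdot\,;\theta_j).$$

Set $x_0=c$ and begin round $j=1$.

**Step 2.** Among $c$, $x_{j-1}$ and the candidate $x'_{j-1}$, if there is one, choose a point with least $\Phi_j$. From it take steps of length $\tau/\ell$ in the direction $-\nabla\Phi_j$ until $\|\nabla\Phi_j\|\le\tau$. Call the last point $x_j$. If, however, the starting point or any iterate $x$ satisfies

$$\|x-c\|\ge r_{l-1}\qquad\text{or}\qquad\Phi_j(x)\le\Phi_j(c)-R_{l-1},$$

stop at once and return $x$ as an exit point.

**Step 3.** If an entry of $g(x_j)+b_j$ is below $2\beta_l$, go to Step 4. Otherwise $x_j$ is a centre. Put $c_l=x_j$, $\theta^l=(a^l,b^l)=\theta_j$, $s^l=g(x_j)+b_j$ and $\lambda^l=\mu_l/s^l$.

- If $l<d$, call $\mathrm{Level}(l+1,x_j,\theta_j+A_l\xi_j)$. An exit point of that call becomes the candidate $x_j'$. A result of that call becomes the result of the round.
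- If $l=d$ and $\nabla^2\Phi_j(x_j)\succ T^{-1}I$, the result of the round is $(c_d,\lambda^d,s^d)$.
- If $l=d$ and this test fails, put $x_j'=x_j+(r_d/\nu)e$, where $e$ is a unit vector with $e^T\nabla^2\Phi_j(x_j)e\le T^{-1}$.

**Step 4.** If $j<t$, increase $j$ by one and go to Step 2. If $j=t$, return the result of this last round, or failure if it has none.

**Remark 1.** The algorithm only adds known terms to the perturbed functions. It does not need to separate $(a,b)$ from $(f,g)$.

**Remark 2.** Each gradient step lowers $\Phi_j$ by at least $\tau^2/(2\ell)$, so Step 2 takes $T^{O(d)}$ steps. There are $T^{O(d)}$ rounds in all calls together. The total work is therefore $T^{O(d)}=q^{O(d^2)}$.

**Remark 3.** An exit point of level $l$ lies within $2r_{l-1}$ of $c$ and satisfies $\Phi_j(x)\le\Phi_j(c)$. All points visited are within $K+\frac12$ of $\bar x$.

## 4 Quasi-polynomial complexity

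**Theorem 2.** *Let B1–B4 hold. Algorithm 1 uses at most*

$$\mathcal M=\big(nmK/(\sigma\eta)\big)^{O(\log^22m)}$$

*operations. With probability at least $1-\eta$, over the perturbation and the random draws, it returns a result with the following property. Newton's method for (3), started at the rounded point of the result, converges to a solution $z^*$ with $\|z^{(k)}-z^*\|\le2^{-2^k}$. The point $x^*$ is a strict local minimizer of (1) and satisfies A1–A3 with margin $1/\mathcal M$.*

The operation count is Remark 2. The rest of the proof uses six lemmas.

Call a run *regular* if the vector $\theta_0$ of the first call satisfies $\|a_0\|\le q$ and $\|b_0\|_\infty\le1/(2K)$. For a centre $c_l$ with $1\le l<d$ put $\Theta_l=\theta^l+A_l[0,3]^N$. Since $\|c_l-c_{l-1}\|<r_{l-1}$, we have

$$\|(J(c_l)-J(c_{l-1}))^Tp\|\lesssim T^{1/2}\omega_l\|p\|. \tag{7}$$

Also $\alpha^l\le T^{-2}\mathbf 1$. So every $(a,b)\in\Theta_l$ has the form

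$$a-a^l=J(c_l)^Tp+e,\quad 0\le p\le3\alpha^l,\quad\|e\|\le4\sqrt n\,\omega_l,\quad 0\le b^l-b\le3\gamma^l. \tag{8}$$

**Lemma 1.** *Consider a call at level $l$ that passes Step 1, the set $A_l[-3,3]^N$, and the vectors $\theta_j-\theta$ and $\theta_j-\theta_0$. For $l\ge2$ they all lie in $A_{l-1}[-q^{-8},q^{-8}]^N$. For $l=1$ they have norm at most $q^{-10}$. Consequently all data used in calls below a centre $c_l$ lie in $\Theta_l$.*

**Proof.** Each of $\omega_l,\alpha^l,\gamma^l$ is at most $q^{-20}$ times its predecessor. By (7), the change of Jacobian in (6) costs $O^*(T^{-3/2}\omega_{l-1})$. The walk contributes at most $2q\sqrt T\delta_l=2q^{-9}\omega_{l-1}$. The drift in $b$ is at most $T\beta_l\mathbf 1\le q^{-10}\gamma^{l-1}$.

For $l=1$ the three contributions have norms $O^*(T^{-1/2})$, $2q^{-19}$ and $\sqrt m\,q^{-20}$.

For $l\ge2$ the input of the call lies in $\theta^{l-1}+A_{l-1}[1,2]^N$. Hence its data lie in $\Theta_{l-1}$, and $\Theta_l\subset\Theta_{l-1}$. ■

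In a regular run all data thus satisfy $\|a\|\le2q$ and $\|b\|_\infty\le3/(4K)$, and all slacks are at most $2K$. Lemmas 2, 3, 5 and 6 concern regular runs.

Suppose in (8) that $p\le\lambda^l$, and let $\|x-c_l\|\le2r_l$. We have $p^Ts^l\le m\mu_l$ and $\omega_lr_l=q^{-10}R_l$. Taylor's formula therefore gives

$$(a-a^l)^T(x-c_l)\ge p^T(g(x)+b^l)-q^{-7}R_l. \tag{9}$$

**Lemma 2.** *Let $c_l$ be a centre with $1\le l<d$.*

(a) *$12\alpha^l\le\lambda^l\lesssim T^2\alpha^l$ and $12\gamma^l\le s^l\lesssim T^2\gamma^l$.*

(b) *Let $(a,b)\in\Theta_l$, $\|x-c_l\|\le2r_l$ and $s=g(x)+b>0$. Suppose that $0<\lambda_i\le\Lambda_d$, $\lambda_is_i\le\mu_l$ and $\|\nabla f(x)+a-J(x)^T\lambda\|\le\tau$. Then $s\lesssim s^l$ and $\lambda\lesssim\lambda^l$.*

**Proof.** We use induction on $l$. Part (b) at the earlier levels gives $s^l\lesssim s^j$ and $\lambda^l\lesssim\lambda^j$ for $1\le j<l$. The same bounds hold trivially for $j=0$. This proves the upper bounds in (a).

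Since $\lambda_i^ls_i^l=\mu_l\gtrsim T^{-1}\lambda_i^{l-1}s_i^{l-1}$, we also get $s^{l-1}\lesssim Ts^l$ and $\lambda^{l-1}\lesssim T\lambda^l$. Together with $s^l\ge2\beta_l\mathbf 1$, this proves the lower bounds.

For (b), subtract the stationarity relations at $x$ and at $c_l$:

$$J(c_l)^T(\lambda-\lambda^l)=a-a^l+O^*(r_l).$$

Multiply by $x-c_l$ and use (9), noting that $g(x)+b^l\ge s>0$. This yields

$$(\lambda-\lambda^l)^T(g(x)-g(c_l))\ge-O^*(\mu_l).$$

By (a) and (8) we have $0\le b^l-b\le s^l/4$. Therefore

$$2m\mu_l-\lambda^Ts^l-s^T\lambda^l\ \ge\ (\lambda-\lambda^l)^T(s-s^l)\ \ge\ -O^*(\mu_l)-\tfrac14\lambda^Ts^l.$$

Thus $\lambda_is_i^l$ and $s_i\lambda_i^l$ are $\lesssim\mu_l=\lambda_i^ls_i^l$. The hidden factor does not accumulate with $l$, because this argument uses only the lower bounds in (a). ■

In particular, the point $c$ of a call is feasible for all data $\theta_j$ of that call. For the first call this follows from B2.

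**Lemma 3.** *The first call never returns an exit point. At level $l$, every candidate satisfies either $\Phi_j(x_j')\le\Phi_j(x_j)-R_l/2$, or*

$$\|x_j'-x_j\|\ge r_l/\nu\quad\text{and}\quad\Phi_j(x_j')\le\Phi_j(x_j)+q^{-5}R_l/\nu^2.$$

**Proof.** At level 1, inequality (5) gives $\Phi_j(x)-\Phi_j(\bar x)\ge-q^3>-R_0$. If $\|x-\bar x\|\ge K$, then B3 adds at least $\Lambda_1/(2K)>q^3$ to this bound. So neither exit condition can occur.

Let $l<d$, and write $c=x_j$ and $x'=x_j'$. Let $\Phi'$ be the function being minimized when the next level returned $x'$, with data $(a,b)\in\Theta_l$. Put $V=\sum_i(g_i(x')+b_i^l)_-$. Since $b\le b^l$ and $c$ is feasible for both, (5) gives

$$\Phi'(x')-\Phi'(c)\ge f(x')-f(c)+a^T(x'-c)+2\Lambda_{l+1}V-2q^2\mu_l,$$

$$\Phi_j(x')-\Phi_j(c)\le f(x')-f(c)+(a^l)^T(x'-c)+2\Lambda_lV+2q^2\mu_l.$$

By (9), $(a-a^l)^T(x'-c)\ge-V-q^{-7}R_l$. Since $2\Lambda_{l+1}\ge2\Lambda_l+1$, we obtain

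$$\Phi_j(x')-\Phi_j(c)\le\Phi'(x')-\Phi'(c)+q^{-5}R_l.$$

The two exit conditions now give the two alternatives.

Let $l=d$ and $r=r_d/\nu$. The increase of $\Phi_j$ is at most $\tau r+r^2/(2T)+\ell r^3/6\le2r^2/T$. This is below $q^{-5}R_d/\nu^2$. ■

The *main branch* consists of the first call, the call made in its last round, and so on. Every call on it receives the true data, because $\theta_t+A_l\xi_t=\theta$.

Let $\mathcal H_l$ record whether the run is regular and whether the main branch reaches a centre at level $l$. If it does, $\mathcal H_l$ also lists the pairs $(c_j,\theta^j)$, $j\le l$, of the last rounds. Let $\xi^l$ be the vector $\xi_t$ drawn on the main branch at level $l$, so that $\theta=\theta^l+A_l\xi^l$.

**Lemma 4.** (a) *Let $l<d$. Up to total variation distance $dq^{-7}$, the vector $\xi^l$ is uniform on $[1,2]^N$ conditionally on $\mathcal H_l$, whenever the centre $c_l$ is reached.*

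(b) *With probability at least $1-3\eta/4$, the run is regular and returns a result.*

**Proof.** We modify the experiment one level at a time. Suppose that, given $\mathcal H_{l-1}$, the input at level $l$ is $\theta^{l-1}+A_{l-1}\xi$ with $\xi$ uniform. For $l=1$ the input is Gaussian.

Fix draws that pass Step 1. By Lemma 1, $\theta_0$ is a small translate of the input, and its law is within $Nq^{-8}\le q^{-7}$ of the law of the input. For $l=1$ the bound is $q^{-10}/\sigma$.

At a cost of $q^{-7}$ we may therefore give $\theta_0$ the law of the input, independently of the draws. We then put

$$\theta_j=\theta_0+(\delta_lW_j/\nu,\ \beta_lj\mathbf 1/\nu^2)$$

and regard $\theta_t+A_l\xi_t$ as the true data. The conclusion of Lemma 1, and hence Lemmas 2 and 3, remain valid. Now $\xi_t$ is not used before Step 3 of round $t$. Induction proves (a).

In the modified experiment the rounds form a process independent of $t$. Continue it for $j\le\nu^2T$, until an exit occurs or the walk leaves the ball of radius $q\nu\sqrt T$. Call a completed round *bad* if $x_j$ is not a centre or a candidate is produced. For completed rounds put

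$$h_j=\Phi_j(x_j)-a_j^Tc,\qquad m_j=(\delta_l/\nu)(W_{j+1}-W_j)^T(x_j-c).$$

Raising $b$ does not increase $\Phi$, so $\Phi_{j+1}(x_j)-a_{j+1}^Tc\le h_j+m_j$. Call round $j$ *profitable* if $x=x_j$ or $x=x_j'$ satisfies

$$\Phi_{j+1}(x)-a_{j+1}^Tc\le h_j+m_j-\mu_l/(3\nu^2).$$

Given the past, a bad round is profitable with probability at least $1/(2n)$. There are two cases.

- If a slack is below $2\beta_l$, the drift in $b$ gives the gain, since $|\phi'|\ge1/3$ on $(-\infty,3]$.
- If there is a candidate, then with probability at least $1/(2n)$ we have $(W_{j+1}-W_j)^T(x_j'-x_j)\le-\|x_j'-x_j\|/\sqrt n$. Lemma 3 and $\delta_lr_l=R_l$ give the gain.

The exit rule and (5) confine all $h_j$ to an interval of length $2R_{l-1}$. The $m_j$ are martingale differences. By Doob's inequality, their largest absolute partial sum has expectation at most $2\delta_l\sqrt T\,r_{l-1}\le R_{l-1}$.

Summing over the completed rounds except the last, we find that the expected number of profitable rounds is at most

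$$1+9\nu^2R_{l-1}/\mu_l=1+9q^{-10}\nu^2T.$$

Hence round $t$ is completed and bad with probability at most $q^{-8}$.

Step 1 fails with probability at most $q^{-2}$, again by Doob's inequality. In the modified experiment at level 1, the run is irregular with probability at most $\eta/2+q^{-1}$, by B4.

If none of these events occurs on the main branch, then Lemma 3 and induction show that no call on it exits. The last call then produces a result. Adding these probabilities and the total variation errors over the $d$ levels proves (b). ■

It remains to show that the result is well conditioned. For $z=(x,\lambda)$ with $\lambda>0$ put

$$s=\mu_d/\lambda,\qquad\Psi(z)=\big(\nabla f(x)-J(x)^T\lambda,\ g(x)-s\big).$$

Thus $z$ is a barrier stationary point for the data $-\Psi(z)$. Let $\Omega_l$ be the set of all $z$ with

$$\|x-c_l\|\le2r_l,\quad0<\lambda\le\Lambda_d\mathbf 1,\quad-\Psi(z)\in\Theta_l,\quad H(z)+J(x)^T\operatorname{diag}(\lambda/s)J(x)\succeq0.$$

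Lemma 2(b) applies to all points of $\Omega_l$. Define

$$M_l=I+J(c_l)^T\operatorname{diag}(\lambda^l/s^l)J(c_l),\qquad X_l=\operatorname{diag}\big(M_l^{-1/2},\operatorname{diag}(s^l)^{-1/2}\big),$$

$$\mathcal K_l(z)=X_l\,\mathcal K(x,\lambda,s)\,X_l=\begin{pmatrix}\hat H&\hat J^T\hat\Lambda^{1/2}\\ \hat\Lambda^{1/2}\hat J&-\hat S\end{pmatrix}.$$

Here $\hat\Lambda=\operatorname{diag}(\lambda/\lambda^l)$, $\hat S=\operatorname{diag}(s/s^l)$, $\hat H=M_l^{-1/2}HM_l^{-1/2}$ and $\hat J=\mu_l^{-1/2}\operatorname{diag}(\lambda^l)J(x)M_l^{-1/2}$. On $\Omega_l$ all four matrices have norm $\lesssim1$. For $\hat J$ this follows from $\|J(x)-J(c_l)\|\lesssim\mu_l^{1/2}$.

Put $\rho=T^{-12}$, and let $k_l(z)$ be the number of eigenvalues of $\mathcal K_l(z)$ in $[-\rho,\rho]$. In the next two lemmas $l<d$, the history $\mathcal H_l$ is fixed, and one of the following holds:

- $l=60$, $k=m$ and $E=\Omega_l$;
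- $l>60$, $k\ge1$ and $E=\{z\in\Omega_l\cap\Omega_{l-60}:k_{l-60}(z)\le k\}$.

**Lemma 5.** (a) *For $z\in E$, the matrix $H(z)+T^{-5}M_l$ has at most $k$ negative eigenvalues.*

(b) *The multipliers of the points of $E$ lie within $O^*(T^{-2})$ of an affine subspace of dimension at most $k$.*

**Proof.** In the first case $H$ is positive semidefinite on $\ker J(x)$ and $\lambda\in\mathbb R^m$, so both claims are immediate. In the second case let the hats refer to level $j=l-60$.

(a) The Schur complement of $-\hat S$ in $\mathcal K_j(z)$ is positive semidefinite. So $\mathcal K_j(z)$ has $n$ nonnegative eigenvalues, and at least $n-k$ of them exceed $\rho$. Taking the Schur complement in $\mathcal K_j(z)-\rho I$ shows that

$$\hat H-\rho I+\hat J^T\hat\Lambda(\hat S+\rho I)^{-1}\hat J$$

has at least $n-k$ positive eigenvalues.

We have $\hat\Lambda/\rho\preceq T^{-13}I+T^{37}\hat\Lambda^2$ and $T^{-13}\hat J^T\hat J\preceq\rho I$. Therefore

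$$H+T^{37}\mu_j^{-1}J(x)^T\operatorname{diag}(\lambda)^2J(x)$$

also has at least $n-k$ positive eigenvalues. Finally, $\lambda\lesssim\lambda^l$ and $\mu_l\lesssim T^{-60}\mu_j$. The bound on $\hat J$ at level $l$ shows that the last term is at most $T^{-5}M_l$.

(b) Fix $z^\circ\in E$, evaluate the hatted matrices there, and put $Bw=(\hat J^Tw,\hat Sw)$. We claim that $B$ has at most $k$ singular values not exceeding $T^{-26}$.

Suppose that $\|Bw\|\le T^{-26}\|w\|$, and let $w'=(\hat\Lambda+T^{-26}I)^{-1/2}w$. Then

$$\|w\|\lesssim\|w'\|,\qquad\|\hat\Lambda^{1/2}w'-w\|\le T^{-13}\|w'\|,\qquad\|\hat Sw'\|\le T^{13}\|\hat Sw\|.$$

Hence $\|\mathcal K_j(z^\circ)(0,w')\|\le\rho\|w'\|$. A subspace of such vectors has dimension at most $k$, which proves the claim.

Now let $z\in E$. Subtracting the stationarity equations of $z$ and $z^\circ$ and using (8) at level $l$ gives

$$J(x^\circ)^T(\lambda-\lambda^\circ-p)=O^*(r_l),\qquad|p|\le3\alpha^l.$$

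Put $w=(\lambda-\lambda^\circ-p)/\lambda^j$. Then $\|\hat J^Tw\|\lesssim r_l\mu_j^{-1/2}\lesssim T^{-30}$. By Lemma 2, $\|\hat Sw\|\lesssim\mu_l/\mu_j\lesssim T^{-60}$.

So $w$ lies within $O^*(T^{-4})$ of a fixed subspace of dimension at most $k$. Since $\|\lambda^j\|\lesssim1$ and $\|p\|\lesssim T^{-2}$, part (b) follows. ■

**Lemma 6.** *Let $E'=\{z\in E:k_l(z)>k/2\}$. If $\xi$ is uniform on $[1,2]^N$, then $\theta^l+A_l\xi$ lies in $-\Psi(E')$ with probability at most $8T^{-3}$.*

**Proof.** Choose a maximal set of points of $E$ whose multipliers are more than $T^{-3/2}$ apart. By Lemma 5(b) it has at most $T^{2k}$ elements. For each such point $z^\circ$ consider the convex set

$$Z=\{(x,\lambda):\|x-c_l\|\le2r_l,\ \lambda>0,\ \|\lambda-\lambda^\circ\|\le T^{-3/2}\}.$$

These sets cover $E$. Fix one of them. On it, $\|H(z)-H(z^\circ)\|\le1/(2T)$.

Let $Q\succeq0$ be twice the negative part of $H(z^\circ)+T^{-5}M_l$. By Lemma 5(a), $Q$ has rank at most $k$, and $\|Q\|\lesssim1$. The matrix $D=T^{-1}I+2T^{-5}M_l+Q$ satisfies $H(z)\succeq-D/2$ on $Z$. Define

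$$\tilde\Psi(z)=\Psi(z)+\big(D(x-c_l),\ T^{-5}s^l\circ\ln(\lambda/\lambda^l)\big).$$

Then $\tilde\Psi'=\Psi'+\Xi$, where

$$\Psi'=\begin{pmatrix}H&-J^T\\J&\operatorname{diag}(s/\lambda)\end{pmatrix},\qquad\Xi=\operatorname{diag}\big(D,\ T^{-5}\operatorname{diag}(s^l/\lambda)\big).$$

The symmetric part of $\tilde\Psi'$ is positive definite on the convex set $Z$. So $\tilde\Psi$ is injective there.

*Comparison of determinants.* Put $B=\Xi^{-1/2}\Psi'\Xi^{-1/2}$. Then $B+B^T\succeq-I$. This gives $\|(I+B)^{-1}\|\le2$ and $\|Bw\|\le\|(I+B)w\|$ for all $w$. Thus $B(I+B)^{-1}$ has norm at most one, and its singular values are at most twice the corresponding ones of $B$.

Let $\Xi_0=\operatorname{diag}(M_l,\operatorname{diag}(s^l/\lambda))$. Then $\Xi\succeq T^{-5}\Xi_0$ and

$$\Xi_0^{-1/2}\Psi'\Xi_0^{-1/2}=\mathcal K_l(z)\operatorname{diag}(I,-I).$$

Hence $B$ has at least $k_l(z)$ singular values not exceeding $T^5\rho=T^{-7}$. On $E'$ we have $k_l(z)\ge(k+1)/2$. Therefore

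$$|\det\Psi'(z)|\le T^{-3k-3}\det\tilde\Psi'(z)\qquad(z\in Z\cap E'). \tag{10}$$

*Comparison of densities.* Let $\varphi$ be the density of $\theta^l+A_l\xi$. Let $\tilde\varphi$ be the corresponding density when $\xi$ is uniform on $[1-1/N,2+1/N]^N$. These densities are proportional to volumes of sections of the two cubes, and $(1+2/N)^N<8$. Thus

$$\varphi(\vartheta)\le8\tilde\varphi(\vartheta+A_lw)\qquad\text{whenever }\|w\|_\infty\le1/N.$$

Let $z\in Z\cap E'$. By Taylor's formula and Lemma 2, $|J(c_l)(x-c_l)|\lesssim s^l$. So

$$M_l(x-c_l)=(x-c_l)+J(c_l)^Tp,\qquad |p|\lesssim\lambda^l.$$

Also $|\ln(\lambda_i/\lambda_i^l)|\le q$, since $\lambda_i\ge\mu_d/(2K)$. Lemma 2(a) and (7) now give

$$\tilde\Psi(z)-\Psi(z)\in\big(Q(x-c_l),0\big)+A_l\big[-\tfrac1{2N},\tfrac1{2N}\big]^N.$$

The vectors $(Q(x-c_l),0)$ lie in a ball of radius $\lesssim\omega_l$ and dimension at most $k$. This ball has an $\omega_l/(2N)$-net $Y$ with at most $T^k$ points. Consequently

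$$\varphi(-\Psi(z))\le8\sum_{y\in Y}\tilde\varphi\big(y-\tilde\Psi(z)\big). \tag{11}$$

*Integration.* By the area formula, the probability of $-\Psi(Z\cap E')$ is at most

$$\int_{Z\cap E'}\varphi(-\Psi(z))\,|\det\Psi'(z)|\,dz.$$

Insert (10) and (11), and change variables by the injective map $\tilde\Psi$. The integral is then at most $8T^k\cdot T^{-3k-3}$. Summing over at most $T^{2k}$ sets $Z$ completes the proof. ■

**Proof of Theorem 2.** Suppose that the run is regular and returns $(c_d,\lambda^d,s^d)$. At $c_d$, the function (4) of level $d$ for the true data has gradient at most $\tau$ and Hessian at least $T^{-1}I$. Its Hessian is $\ell$-Lipschitz. It therefore has an exact local minimizer $x$ within $4T\tau$ of $c_d$.

The slacks $s$ at $x$ exceed $\beta_d$. With $\lambda=\mu_d/s$, the triple $(x,\lambda,s)$ is within $T^{-8d}$ of the result. The point $z=(x,\lambda)$ satisfies $-\Psi(z)=\theta$. By Lemma 1 it lies in every set $\Omega_l$, $1\le l<d$, of the main branch.

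Apply Lemmas 4(a) and 6 for $l=60,120,\dots,l_*$. Outside an event of probability at most $l_*(8T^{-3}+dq^{-7})\le\eta/4$, they give successively

$$k_{60i}(z)\le\lfloor m/2^i\rfloor,\qquad i=1,\dots,l_*/60.$$

Together with Lemma 4(b), this shows that $k_{l_*}(z)=0$ with probability at least $1-\eta$. In that event

$$\|\mathcal K(x,\lambda,s)^{-1}\|\le\|X_{l_*}\|^2/\rho\le T^{12}/\beta_{l_*}\le T^{2l_*}=:\kappa.$$

The second order condition in the definition of $\Omega_{l_*}$ shows that $\mathcal K$ has exactly $n$ positive eigenvalues. Moreover $\mu_d\le\kappa^{-20}$, $T^{-8d}\le\kappa^{-10}$ and $\Gamma\lesssim1$. So Theorem 1 applies, and $\kappa^3=q^{O(d^2)}$. ■

## 5 Examples

**Example 1. Quadratic programs over arbitrary polytopes.** Let $f$ be quadratic and let the $g_i$ be affine. Suppose that B1 and B2 hold and that the polytope lies within $K/2$ of $\bar x$. Then B3 holds as well. The polytope may be arbitrarily degenerate.

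The first Newton step solves the linear KKT equations for the active set indicated by the signs of $y^{(0)}$. By Theorem 1 this is the correct set, so $x^{(1)}=x^*$. Under B4 an *exact* strict local minimizer is therefore obtained in quasi-polynomial time, in contrast with the worst-case results [2, 3].

**Example 2. The constraints must be perturbed.** Minimize $(1+a)x$ subject to $x\ge0$, $2x\ge0$ and $1-x\ge0$. For $|a|<1$ the only KKT point is $x=0$, and A1 fails there. So the conclusion of Theorem 2 is false if only the objective is perturbed.

**Example 3. Equality constraints behave differently.** Let $\sigma\le1$ and consider

$$x_1+b_1=0,\qquad x_{i+1}-B\sin x_i+b_{i+1}=0,\quad i=1,\dots,n-1.$$

There is exactly one feasible point. Up to sign, one entry of the inverse constraint Jacobian is $\prod_{i<n}B\cos x_i$.

Given the earlier coordinates, $x_i$ is Gaussian with variance $\sigma^2$. The conditional mean of $|\cos x_i|^{-1/2}$ is therefore at most $C'/\sigma$, for an absolute constant $C'$. Take $B=(4C'/\sigma)^2$. By Markov's inequality, the product has modulus at least $4^{n-1}$ with probability at least $1-2^{1-n}$.

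Thus the margin in A1 is exponentially small, although the data are bounded by a polynomial in $1/\sigma$. The margins of Theorem 2 do not extend to general nonlinear equality constraints.

## 6 Conclusion

For inequality constrained problems satisfying B1–B4, the three regularity assumptions of the smooth Newton method need not be imposed. A point where they all hold can be found in quasi-polynomial time. Accuracy $\varepsilon$ then costs only $O(\log\log(1/\varepsilon))$ further iterations.

The result avoids degenerate solutions and makes no claim about convergence to them. It needs a strictly feasible point and is stated for real arithmetic. Its constants are far too large for practical use. We do not know whether the bound can be made polynomial when $m$ grows.
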